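# Adaptive Vector Partitioning by Backtracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fukuda, Onn and Rosta showed that a convex function of the part sums can be maximized over all partitions of $n$ rational vectors in $d$-space into $p$ parts in time $O(q(L)\cdot v)$ and space $O(L)$. Here $q$ is a polynomial, $L$ is the input size, $v$ is the number of vertices of the partition polytope, and the function is given by an oracle. We give a short proof that uses neither the edges of the polytope nor reverse search. The vectors are assigned one at a time, and a system of strict linear inequalities tells whether a partial assignment extends to a vertex. We also prove that these systems can be decided in linear space, a point that the original proof takes for granted. Space is counted in words of $\Theta(\log L)$ bits and, as in the original, $p$ is polynomially bounded in $L$.

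**Key words:** partition polytope, vertex enumeration, backtracking, output-sensitive, linear space

## 1. Vector partitions and their polytope

Let $A=(a_1,\dots,a_n)$ be a list of vectors in $\mathbb{Q}^d$, with repetitions allowed. We write a *$p$-partition* of $A$ as a word $\pi\in\{1,\dots,p\}^n$, where $\pi(i)$ names the part that receives $a_i$. Parts may be empty. Let $A^\pi$ be the $d\times p$ matrix whose $j$th column is the sum of the vectors in part $j$.

**Vector Partition Problem:** Given $p$, $A$ and an evaluation oracle for a convex function $c:\mathbb{R}^{d\times p}\to\mathbb{R}$, find a word $\pi$ for which $c(A^\pi)$ is largest.

The *partition polytope* $\mathcal{P}_A^p$ is the convex hull of the matrices $A^\pi$. By convexity, $c$ attains its maximum over this polytope at a vertex, so it suffices to list the vertices.

For fixed $d$ and $p$, polynomial algorithms were given in [11, 13]. Fukuda, Onn and Rosta [8] let all three parameters vary and bounded the running time in terms of the actual number of vertices. We reprove their main theorem.

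THEOREM 1 ([8]). *With $d$, $p$ and $n$ all variable, the vector partition problem can be solved in time $O(q(L)\cdot v)$ and space $O(L)$. Here $q$ is a polynomial, $L$ is the input size, and $v$ is the number of vertices of $\mathcal{P}_A^p$.*

Our conventions are as follows. The input has $L\geqslant nd$ bits, and $p$ is polynomially bounded in $L$, as in [8]. Oracle queries are written on a write-only tape, and oracle values are stored and compared at unit cost. No unit of space is fixed in [8]; we use the usual random access machine with words of $\Theta(\log L)$ bits. The precise bound we prove is $O(L+nd\log L)$ bits. This is linear in the memory occupied by the input when each coordinate takes at least one word. Counted in single bits, it exceeds $O(L)$ by at most a factor $\log L$, and only when the coordinates are very short on average.

The proof in [8] walks on the graph of $\mathcal{P}_A^p$. It merges positively proportional vectors, determines the edge directions, characterizes adjacency with a case analysis for opposite vectors, and constructs a root and a parent function for reverse search [1]. Fukuda's later algorithm for general Minkowski sums [7] also rests on adjacency and reverse search. We need none of these steps. The tree we search is the tree of prefixes of words, and two short lemmas justify the search.

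The search scheme itself is not new. The closest earlier work is the incremental cell enumeration of Rada and Černý [14] for hyperplane arrangements, which for $p=2$ is essentially the algorithm below. Tseran and Montúfar [15] count the regions of maxout networks by similarly adding inequalities and testing feasibility, and Bussieck and Lübbecke [3] list the vertices of $0/1$-polytopes by backtracking. Lemma 2.1 is an instance of the standard description of the vertices of a Minkowski sum [9]; one direction also appears in [8, Lemma 3.3]. Our observation is that this scheme yields Theorem 1 directly.

Both the proof in [8] and ours solve linear programs. In [8] it is inferred from the polynomial solvability of linear programming that this can be done in space proportional to the input. A reader who grants this can stop after Section 3. Polynomial time alone gives only polynomial space, however, so we prove what is needed.

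THEOREM 2. *Let $M$ be an $m\times D$ integer matrix of binary size $S$ with no zero row. Given read-only access to $M$, one can decide whether $Mx>0$ has a solution in time polynomial in $S$, using $O(D\log S)$ bits of working space.*

The method follows Chubanov's scheme of alternating an elementary search with rescaling [5]. The rescaling is a determinant-doubling exchange, as in the barycentric spanners of Awerbuch and Kleinberg [2]. Liu, Nguyen and Yang [12] give a near-linear space algorithm for linear programming that is randomized, approximate and restricted to well-conditioned matrices. Like them, we compute determinants by Chinese remaindering.

Section 2 describes the vertices and their prefixes. Section 3 gives the algorithm and proves Theorem 1. Section 4, which is independent of the others, proves Theorem 2.

## 2. Constructing a vertex one vector at a time

Zero vectors may be put in any part, so we discard them. The problem is trivial if no vector remains or if $p=1$, and we exclude these cases.

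For a $d\times p$ matrix $C$ with columns $C_1,\dots,C_p$, we have

$$\langle C,A^\pi\rangle=\sum_{i=1}^n\langle C_{\pi(i)},a_i\rangle. \tag{1}$$

Call a word $\sigma$ of length $k\leqslant n$ *feasible* if the following system has a solution $C$:

$$I(\sigma):\qquad \langle C_{\sigma(i)}-C_j,\,a_i\rangle>0\qquad\text{for all } i\leqslant k \text{ and all } j\neq\sigma(i).$$

LEMMA 2.1. *The map $\pi\mapsto A^\pi$ is a bijection from the feasible words of length $n$ onto the vertices of $\mathcal{P}_A^p$.*

*Proof.* If $C$ solves $I(\pi)$, then $\pi(i)$ is the unique best choice in the $i$th term of (1). Hence $\langle C,A^\pi\rangle>\langle C,A^\tau\rangle$ for every word $\tau\neq\pi$. So $A^\pi$ is a vertex, and no other word gives this vertex.

Conversely, every vertex has the form $A^\pi$ and is the unique maximizer over $\mathcal{P}_A^p$ of some functional $\langle C,\cdot\rangle$. Changing $\pi(i)$ to another letter $j$ changes the matrix, because $a_i\neq0$, and therefore lowers the functional. By (1) the decrease is $\langle C_{\pi(i)}-C_j,a_i\rangle$. Thus $C$ solves $I(\pi)$. □

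LEMMA 2.2. *A word is feasible if and only if it is a prefix of a feasible word of length $n$.*

*Proof.* Passing to a prefix only removes inequalities. Conversely, if $\sigma$ is feasible, the solutions of $I(\sigma)$ form a nonempty open set. So some solution $C$ avoids the finitely many hyperplanes $\langle C_j-C_l,a_i\rangle=0$, where $i\leqslant n$ and $j\neq l$. For each $i\leqslant n$, let $\pi(i)$ be the unique $j$ maximizing $\langle C_j,a_i\rangle$. Then $\pi$ extends $\sigma$, and $C$ solves $I(\pi)$. □

## 3. The adaptive algorithm: depth-first search on feasible words

The algorithm calls the procedure of Figure 1 on the empty word and returns the best word recorded.

```
procedure Extend(σ);
    if σ has length n then
        evaluate c(A^σ) and record σ if it is the best so far
    else
        for j := 1 to p do
            if the word σj is feasible then Extend(σj)
```

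*Figure 1.* The backtracking algorithm.

*Proof of Theorem 1.* Prefixes of feasible words are feasible, so Extend is called exactly once on each feasible word. By Lemma 2.1 it evaluates $c$ exactly once at each vertex, and hence it returns an optimal partition.

By Lemmas 2.1 and 2.2, there are at most $v$ feasible words of each length. The algorithm therefore makes at most $npv$ feasibility tests. Each test is a linear program of size polynomial in $L$, since the homogeneous system $Mx>0$ is solvable exactly when $Mx\geqslant\mathbf 1$ is. This gives the time bound.

Outside the tests, we store only the current word, the best word and its value. No stack is needed, because the last letter of the current word tells where the enclosing loop resumes. The entries of a query $A^\sigma$ are computed one at a time, each in $O(L)$ bits.

Finally, we check that Theorem 2 performs a test within the space bound. In $I(\sigma)$, the columns $C_j$ for letters $j$ absent from $\sigma$ all obey the same constraints, and no constraint involves two of them. We may therefore take them to be equal, which leaves $D\leqslant d(n+1)$ unknowns. After each $a_i$ is multiplied by the product of its denominators, the system reads $Mx>0$ for an integer matrix $M$ of polynomial size with no zero row. We do not store $M$; each entry is recomputed from $A$ and $\sigma$ when needed, in $O(L)$ bits. The total space is $O(L+nd\log L)$ bits, which is $O(L)$ words. □

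## 4. Strict linear inequalities in linear space

Let $M_1,\dots,M_m$ be the rows of $M$, and take $S=\sum_{i,j}\bigl(1+\lceil\log_2(1+|M_{ij}|)\rceil\bigr)$, so that $S\geqslant mD$. If each row of a $D\times D$ matrix $G$ is a row of $M$ or a unit vector, then

$$|\det G|\leqslant\prod_{i,j}(1+|M_{ij}|)\leqslant 2^S. \tag{2}$$

Put $K=\{x\in[-1,1]^D: Mx\geqslant0\}$. Call a nonsingular $D\times D$ matrix $B$ *admissible* if $BK\subseteq[-1,1]^D$. The identity matrix is admissible.

LEMMA 4.1. *If $Mx>0$ is solvable, then $|\det B|\leqslant2^{2DS}$ for every admissible $B$.*

*Proof.* The polytope $K$ is then full-dimensional, so it has $D$ linearly independent vertices. Let $X$ be the matrix with these columns. By Cramer's rule and (2), each column is an integer vector divided by a positive integer at most $2^S$. Hence $|\det X|\geqslant2^{-DS}$. The entries of $BX$ lie in $[-1,1]$, so $|\det BX|\leqslant D!\leqslant2^{DS}$. □

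Given an admissible $B$, a *round* is the following computation. For each $i$, let $s_i$ be the integer power of $2$ for which the row vector $u_i=s_iM_iB^{-1}$ satisfies $2\leqslant\|u_i\|_\infty<4$. Put

$$N=9mD,\qquad f(y)=\sum_{i=1}^m\max(0,\,N-u_iy)^2.$$

Start at $y=0$. As long as changing one coordinate of $y$ by $\pm1$ lowers $f$ by at least $1$, make such a change. Since $f(0)=mN^2$ and $f\geqslant0$, this stops within $mN^2$ steps.

LEMMA 4.2. *Let $y$ be the final point of a round. If $u_iy>0$ for all $i$, then $Mx>0$ is solvable. Otherwise, choose $r$ with $u_ry\leqslant0$ and $h$ with $|u_{rh}|\geqslant2$. Replacing row $h$ of $B$ by $s_rM_r$ gives an admissible matrix and at least doubles $|\det B|$.*

*Proof.* In the first case $x=B^{-1}y$ is a solution. In the second, put $\lambda_i=\max(0,N-u_iy)$ and $g=\sum_i\lambda_iu_i$. For each unit vector $e_j$ and both signs, the stopping rule gives

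$$f(y)-1<f(y\pm e_j)\leqslant\sum_i(\lambda_i\mp u_{ij})^2\leqslant f(y)\mp2g_j+16m.$$

Thus $\|g\|_\infty\leqslant9m$. Let $x\in K$. Since $\lambda_r\geqslant N$ and $Mx\geqslant0$,

$$0\leqslant Ns_rM_rx\leqslant\sum_i\lambda_is_iM_ix=gBx\leqslant9mD=N.$$

So the new row takes values in $[0,1]$ on $K$. It equals $u_rB$, so the replacement multiplies the determinant by $u_{rh}$. □

To carry out the arithmetic in small space we use one published fact [4, 10]: *the sum and the product of a list of binary integers, and the comparison, quotient and remainder of two binary integers, are computable in logarithmic space.*

*Proof of Theorem 2.* Start with $B=I$ and run rounds, updating $B$ as in Lemma 4.2. Answer yes if the first case of that lemma occurs, and no after $2DS+1$ replacements. By Lemmas 4.1 and 4.2 the answer is correct, and the number of steps is polynomial.

*Storage.* At all times $B=\operatorname{diag}(2^{t_1},\dots,2^{t_D})\,G$, with integers $t_j$ and with $G$ as in (2). By Cramer's rule,

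$$(M_iB^{-1})_j=2^{-t_j}\,\frac{\det G^{(i,j)}}{\det G}, \tag{3}$$

where $G^{(i,j)}$ is $G$ with row $j$ replaced by $M_i$. By (2), a nonzero ratio of these determinants has absolute value between $2^{-S}$ and $2^S$. Hence $|\log_2s_i|\leqslant\max_j|t_j|+S+2$, and all exponents remain $O(DS^2)$ in absolute value. We store only the $D$ row indices describing $G$, the $D$ exponents, the integer vector $y$ and a few counters. These take $O(D\log S)$ bits.

*Arithmetic.* Call a routine *small* if it has read-only input and write-only output, runs in time polynomial in $S$, and uses $O(D\log S)$ bits. A composition of a fixed number of small routines is small, since an intermediate bit can be recomputed whenever it is read. Every decision in a round is obtained from the stored data and the determinants in (3) by a fixed number of stages of sums, products and comparisons of fractions. By the quoted fact, it remains to compute a determinant as in (2) by a small routine.

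Let $\ell$ range over the first $S+2$ primes greater than $D$; each has $O(\log S)$ bits. For one $\ell$ at a time, compute the traces of $G,G^2,\dots,G^D$ modulo $\ell$ by repeatedly applying $G$ to each unit vector. Newton's identities, which divide only by $1,\dots,D$, then give $z_\ell=\det G\bmod\ell$. This is Le Verrier's method (see [6]), and it keeps only $O(D)$ residues at a time. If $Q$ is the product of the primes, Fermat's little theorem gives

$$\det G\equiv\sum_\ell z_\ell\,(Q/\ell)^{\ell-1}\pmod Q.$$

Since $Q>2^{S+1}$, the determinant is the residue of least absolute value. By the quoted fact, this last step is small as well. □
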